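# RANK REPRESENTATION OF NONLINEAR REGRESSION QUANTILES UNDER A SHARP LOGARITHMIC CONDITION ON GAUSSIAN LONG RANGE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

This paper studies regression quantiles in a smooth, identifiable nonlinear model with an intercept. The errors are a function $G$ of a stationary Gaussian sequence with correlations $r(k)$, are independent of the regressors, and have a positive continuous density. If $r(k)\log k\to0$, then for every such $G$, and uniformly over compact sets of quantile levels, the slopes equal a linear rank statistic up to an error that is negligible relative to the larger of that statistic and $n^{-1/2}$. No preliminary rate of convergence is assumed. With independent and identically distributed regressors, the slope process therefore has the same root-$n$ Brownian bridge limit as under independent errors. For correlations that decrease to zero, the logarithmic condition is also necessary for this to hold for every $G$. For monotone $G$ and slightly smoother regression functions, $r(k)\to0$ suffices.

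## 1. INTRODUCTION

Regression quantiles were introduced by Koenker and Bassett (1978) as a generalization of the least absolute deviation estimator. Their large sample theory rests on an approximation by a weighted sum of indicators. For independent and identically distributed (i.i.d.) errors, see Gutenbrunner and Jurečková (1992) for linear models and Jurečková and Procházka (1994) for nonlinear ones. In the linear i.i.d. case a finer description is available. The fitted quantile at the center of the design follows the sample quantile of the errors (Jurečková and Picek, 2014), and the slopes follow a rank statistic (Jurečková, 2024).

Weakly dependent errors were treated by Wu (2007) and Oberhofer and Haupt (2016), among others. For long range dependent (L.R.D.) errors, Wu (2005) and Coeurjolly (2008) studied sample quantiles, Koul and Mukherjee (1994) linear regression quantiles, and Koul (1996) nonlinear $M$-estimators. Savich (2011) and Ivanov and Savych (2012) considered nonlinear quantile estimators with L.R.D. noise in continuous time.

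The closest work is Mukherjee (2000, Theorems 4.1 and 4.2). There the errors are $G(\eta_i)$, where $\{\eta_i\}$ is Gaussian with correlations $r(k)=k^{-\theta}L(k)$, and $m\theta<1$ for the Hermite rank $m$. The quantiles are linearized up to a remainder of smaller order than $\{n^{-m\theta}L^m(n)\}^{1/2}$, provided they are already known to converge at that rate. The uniform version also requires two Hermite coefficient functions to be continuously differentiable. A remainder of this size gives no limit law for a coordinate that converges faster. Yet random regressors are known to produce faster slopes; see Remark 4.3 of that paper and, for least squares, Lorek and Kulik (2014).

We strengthen those theorems in four respects. Throughout, the errors are independent of the regressors and have a positive continuous density, and the regression function satisfies the smoothness and identifiability conditions of Section 4.

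1. *Memory.* The power law is replaced by Berman's (1964) condition $r(k)\log k\to0$, with no further condition on $G$ or its Hermite coefficients. If $G$ is monotone and the regression function is slightly smoother, $r(k)\to0$ is enough.
2. *Precision.* The slopes are represented by a rank statistic, with a remainder that is negligible relative to the larger of that statistic and $n^{-1/2}$. The slow fluctuation of the intercept does not enter this remainder.
3. *Consistency.* The rate of convergence is derived, and the results hold for every global minimizer.
4. *Sharpness.* For correlations that decrease to zero, the uniform rank representation holds for all $G$ if and only if $r(k)\log k\to0$.

The design conditions are not formally comparable with those of Mukherjee (2000); see Remark 4.1.

The usual linearization is centered at the true quantile of the errors. We center at their sample quantile, which absorbs the slowest part of the error. This requires control of weighted empirical processes on intervals of length $n^{-1/2}$ at unknown locations, and Theorem A.1 provides it. The passage from the score to the estimator is a quadratic approximation in the manner of Pollard (1991).

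Sections 2 and 3 give the definitions and the error assumptions. Section 4 contains the main results, and Section 5 verifies the design conditions in three examples. The empirical process results are proved in the Appendix.

## 2. NONLINEAR REGRESSION QUANTILES AND A RANK PROCESS

We observe $(Y_{ni},X_{ni})$, $1\le i\le n$, where

$$Y_{ni}=h_{ni}(\beta)+\epsilon_i,\qquad h_{ni}(u):=u_0+\tilde h(\tilde u,X_{ni}). \tag{2.1}$$

Here $\tilde h$ is known, $u=(u_0,\tilde u')'$ ranges over $\Omega=\mathbb R\times\tilde\Omega$ with $\tilde\Omega\subset\mathbb R^d$, and $d$ is fixed. The coordinates of $\tilde\beta$ are called slopes. Put

$$\rho_\alpha(y):=y\{\alpha-I(y\le0)\},\qquad \mathcal L_n(u,\alpha):=n^{-1}\sum_{i}\rho_\alpha(Y_{ni}-h_{ni}(u)).$$

Fix nonnegative numbers $\iota_n\to0$. A nonlinear regression quantile (NLRQ) is any $\hat\beta_n(\alpha)=(\hat\beta_{n0}(\alpha),\tilde\beta_n(\alpha)')'\in\Omega$ such that

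$$\mathcal L_n(\hat\beta_n(\alpha),\alpha)\le\inf_{u\in\Omega}\mathcal L_n(u,\alpha)+\iota_n/n. \tag{2.2}$$

Exact minimizers qualify, and an NLRQ always exists when $\iota_n>0$.

Let $g_{ni}(\tilde u)$ be the gradient of $\tilde h(\cdot,X_{ni})$, let $g_{ni}:=g_{ni}(\tilde\beta)$, and let $\bar g_n$ be the average of the $g_{ni}$. Define

$$C_n:=n^{-1}\sum_i(g_{ni}-\bar g_n)(g_{ni}-\bar g_n)',\qquad z_{ni}:=C_n^{-1/2}(g_{ni}-\bar g_n),$$

$$\zeta_{ni}:=\begin{pmatrix}1\\ z_{ni}\end{pmatrix},\qquad P_n:=\begin{pmatrix}1&\bar g_n'\\0&C_n^{1/2}\end{pmatrix}.$$

Then $\sum_i z_{ni}=0$, and $n^{-1}\sum_i\zeta_{ni}\zeta_{ni}'$ is the identity matrix. The gradient of $h_{ni}$ satisfies $\dot h_{ni}(\beta)=P_n'\zeta_{ni}$, so that

$$nP_n'P_n=\sum_i\dot h_{ni}(\beta)\dot h_{ni}(\beta)'. \tag{2.3}$$

Also $P_ne_1=e_1$, where $e_1=(1,0,\dots,0)'$.

Let $F_n$ be the empirical distribution function of the errors and $F_n^{-1}$ its left continuous inverse. The process

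$$W_n(\alpha):=n^{-1}\sum_i z_{ni}I\{\epsilon_i>F_n^{-1}(\alpha)\}$$

depends on the errors only through their ranks.

## 3. DEPENDENCE, ERROR ASSUMPTIONS, AND HERMITE RANK

Let $\{\eta_i\}$ be a stationary Gaussian sequence with standard normal marginals and correlations $r(k)$. The following are assumed throughout.

(M.1) $\epsilon_i=G(\eta_i)$ for a Borel function $G$, and $r(k)\to0$.

(M.2) The regressors are independent of $\{\eta_i\}$.

(M.3) The error distribution function $F$ is continuous. It has a positive continuous derivative $f$ on $\mathcal F:=\{x;\,0<F(x)<1\}$.

If $|r(k)|=1$ for some $k\ge1$, then $|r(jk)|=1$ for all $j$. Hence $r^*:=\sup_{k\ge1}|r(k)|<1$, and almost surely there are no ties among the errors. We use one of two further conditions.

(D.1) $r(k)\log k\to0$.

(D.2) $G$ is monotone.

Let $H_k$ be the $k$th Hermite polynomial and $J_k(x):=E[I(\epsilon_1\le x)H_k(\eta_1)]$. The Hermite rank $m$ is the least $k\ge1$ for which $J_k$ is not identically zero. The classical L.R.D. setting is the special case of (D.1) in which

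$$r(k)=k^{-\theta}L(k),\qquad 0<m\theta<1, \tag{3.1}$$

with $L$ slowly varying and eventually positive. In that case we write $\tau_n:=\{n^{1-m\theta}L^m(n)\}^{1/2}$.

Put $q(\alpha):=f(F^{-1}(\alpha))$ and $\beta(\alpha):=\beta+F^{-1}(\alpha)e_1$. The symbols $o_p^*$ and $O_p^*$ denote orders in probability that hold uniformly in $\alpha\in[a,1-a]$, for every $a\in(0,\frac12)$. Suprema involving estimators are taken to be measurable, and $C$ is a generic constant.

## 4. ASYMPTOTIC REPRESENTATIONS OF NONLINEAR REGRESSION QUANTILES

The design conditions below are required for all large $n$. For random regressors they are required almost surely, with constants that may depend on the realization. By (M.2) and dominated convergence, we may then argue conditionally on the regressors.

(h.1) $C_n$ is nonsingular, and $\lim_{K\to\infty}\limsup_n n^{-1}\sum_i\|z_{ni}\|^2I(\|z_{ni}\|>K)=0$.

(h.2) There is a $\delta_0>0$ such that, for $\|v\|\le\delta_0$, the point $\tilde\beta+C_n^{-1/2}v$ lies in $\tilde\Omega$ and
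$$z_{ni}(v):=C_n^{-1/2}\{g_{ni}(\tilde\beta+C_n^{-1/2}v)-\bar g_n\}$$
exists. On this ball $z_{ni}(\cdot)$ has a Lipschitz constant $\ell_{ni}$, and $n^{-1}\sum_i\ell_{ni}^2=O(1)$.

(h.2\*) There are matrices $\Gamma_{ni}$ with $\|\Gamma_{ni}\|\le\ell_{ni}$ such that
$$\lim_{\delta\to0}\limsup_n\sup_{0<\|v\|\le\delta}\frac1{n\|v\|}\sum_i\|z_{ni}(v)-z_{ni}-\Gamma_{ni}v\|=0.$$

For $y\in\mathbb R^n$ write $|y|_1:=n^{-1}\sum_i|y_i|$. Let $\Delta_n(\tilde u)\in\mathbb R^n$ be obtained from the numbers $\tilde h(\tilde u,X_{ni})-\tilde h(\tilde\beta,X_{ni})$ by subtracting their average.

(h.3) For every $\delta>0$:

(a) $\liminf_n\inf\{|\Delta_n(\tilde u)|_1;\ \tilde u\in\tilde\Omega,\ \|C_n^{1/2}(\tilde u-\tilde\beta)\|\ge\delta\}>0$;

(b) for some $R$ free of $n$, the vectors $\Delta_n(\tilde u)/(1+|\Delta_n(\tilde u)|_1)$, $\tilde u\in\tilde\Omega$, are covered by $R$ balls of $|\cdot|_1$-radius $\delta$ with centers in $[-R,R]^n$.

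**Remark 4.1.** Condition (h.1) allows unbounded standardized gradients, which for nonrandom designs Mukherjee (2000) excludes. Condition (h.2) is imposed on a fixed standardized neighborhood, whereas that paper imposes equicontinuity on a shrinking one.

Condition (h.3) concerns global identification only. To see this, choose $K$ in (h.1) so that the tail sum is at most $\frac12$. For a unit vector $v$ we have $1=n^{-1}\sum_i(z_{ni}'v)^2\le Kn^{-1}\sum_i|z_{ni}'v|+\frac12$. Hence, for all $v$,

$$n^{-1}\sum_i|z_{ni}'v|\ge\|v\|/(2K). \tag{4.1}$$

By (h.2), $|\Delta_n(\tilde\beta+C_n^{-1/2}v)|_1\ge\|v\|/(2K)-C\|v\|^2$. Thus (a) holds when $\tilde\Omega$ is replaced by a small fixed ball in $v$. So does (b), by taking a finite net in $v$ and truncating coordinates. The proofs allow $\tilde\Omega$ to depend on $n$ and the design. Without (h.3), the results below therefore hold for a sequence of local minimizers.

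Define the score and its standardized version by

$$T(u,\alpha):=\sum_i\dot h_{ni}(u)\{I(Y_{ni}\le h_{ni}(u))-\alpha\},$$

$$S_n(x,t,\alpha):=n^{-1}(P_n')^{-1}T(\beta+xe_1+P_n^{-1}t,\alpha).$$

Also put

$$S_n(\alpha):=S_n(F^{-1}(\alpha),0,\alpha)=n^{-1}\sum_i\zeta_{ni}\{I(\epsilon_i\le F^{-1}(\alpha))-\alpha\}.$$

**THEOREM 4.1.** *Assume* (M.1)–(M.3), (h.1), *and* (h.2). *Assume also either* (D.1), *or both* (D.2) *and* (h.2\*).

(i) *For every $a\in(0,\frac12)$ and every sequence $\delta_n\to0$,*

$$\sup\frac{\|S_n(x,t,\alpha)-S_n(x,0,\alpha)-q(\alpha)t\|}{\|t\|+n^{-1/2}}=o_p(1),$$

*where the supremum is over $\alpha\in[a,1-a]$, $|x-F^{-1}(\alpha)|\le\delta_n$, and $\|t\|\le\delta_n$.*

(ii) *If* (h.3) *also holds, then every NLRQ satisfies*

$$P_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}=-S_n(\alpha)/q(\alpha)+o_p^*(1)\{\|S_n(\alpha)\|+n^{-1/2}\}. \tag{4.2}$$

(iii) *Under the conditions of* (ii),

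$$C_n^{1/2}\{\tilde\beta_n(\alpha)-\tilde\beta\}=W_n(\alpha)/q(\alpha)+o_p^*(1)\{\|W_n(\alpha)\|+n^{-1/2}\}, \tag{4.3}$$

$$\hat\beta_{n0}(\alpha)-\beta_0+\bar g_n'\{\tilde\beta_n(\alpha)-\tilde\beta\}=F_n^{-1}(\alpha)+o_p^*(1)\{\|W_n(\alpha)\|+n^{-1/2}\}. \tag{4.4}$$

**Proof.** For $t=(t_0,\tilde t')'$ put $\mu_i(t):=h_{ni}(\beta+P_n^{-1}t)-h_{ni}(\beta)$. Its gradient is $\dot\mu_i(t)=(1,z_{ni}(\tilde t)')'$. For $\|\tilde t\|\le\delta_0$, (h.2) gives

$$\|\dot\mu_i(t)-\zeta_{ni}\|\le\ell_{ni}\|\tilde t\|,\qquad|\mu_i(t)-\zeta_{ni}'t|\le\ell_{ni}\|\tilde t\|^2/2. \tag{4.5}$$

Since $S_n(x,t,\alpha)=n^{-1}\sum_i\dot\mu_i(t)\{I(\epsilon_i\le x+\mu_i(t))-\alpha\}$, we have

$$S_n(x,t,\alpha)-S_n(x,0,\alpha)=V_n(x,t)+Q_n(x,t)+\{F(x)-\alpha\}\,n^{-1}\sum_i\{\dot\mu_i(t)-\zeta_{ni}\},$$

where

$$V_n(x,t):=n^{-1}\sum_i\dot\mu_i(t)\{I(\epsilon_i\le x+\mu_i(t))-I(\epsilon_i\le x)\},$$

$$Q_n(x,t):=n^{-1}\sum_i\{\dot\mu_i(t)-\zeta_{ni}\}\{I(\epsilon_i\le x)-F(x)\}.$$

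On the range in (i), $F(x)-\alpha$ and $f(x)-q(\alpha)$ tend to zero uniformly. Thus (i) follows from (4.5) and Theorem A.2.

For (ii) and (iii), let $x_n=x_n(\alpha)$ be either $F^{-1}(\alpha)$ or $F_n^{-1}(\alpha)$. Put

$$t^*:=-S_n(x_n,0,\alpha)/q(\alpha),\qquad\hat t:=P_n\{\hat\beta_n(\alpha)-\beta-x_ne_1\}.$$

Lemma A.1(ii) shows that $x_n-F^{-1}(\alpha)$ and $t^*$ are $o_p^*(1)$, and Lemma A.2 then shows the same for $\hat t$. Choose $\delta_n\to0$ so slowly that all three are bounded by $\delta_n$ on $[a,1-a]$ with probability tending to one.

Write $\mathcal K(t):=\mathcal L_n(\beta+x_ne_1+P_n^{-1}t,\alpha)$. The function $s\mapsto\mathcal K(st)$ is absolutely continuous. Its derivative is $t'S_n(x_n,st,\alpha)$ almost everywhere, because the derivative of $s\mapsto\mu_i(st)$ vanishes almost everywhere on each of its level sets. Integrating (i) gives, uniformly in $\|t\|\le\delta_n$,

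$$\mathcal K(t)-\mathcal K(0)=\tfrac12q(\alpha)\{\|t-t^*\|^2-\|t^*\|^2\}+o_p^*(1)(\|t\|^2+n^{-1}).$$

By (2.2), $\mathcal K(\hat t)\le\mathcal K(t^*)+\iota_n/n$. Hence

$$\|\hat t-t^*\|^2\le o_p^*(1)\{\|\hat t-t^*\|^2+\|t^*\|^2+n^{-1}\},$$

and so $\|\hat t-t^*\|=o_p^*(1)(\|t^*\|+n^{-1/2})$.

With $x_n=F^{-1}(\alpha)$ this is (4.2). With $x_n=F_n^{-1}(\alpha)$, the first coordinate of $S_n(x_n,0,\alpha)$ lies in $[0,1/n)$ because there are no ties, and the remaining coordinates form $-W_n(\alpha)$. This gives (4.3) and (4.4). ∎

**COROLLARY 4.1.** *Assume* (M.1)–(M.3), (h.1), (h.2), (h.3), *and* (3.1). *Then $S_n(\alpha)=O_p^*(n^{-1/2}\tau_n)$, and every NLRQ satisfies*

$$P_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}=-\frac{J_m(F^{-1}(\alpha))}{m!\,q(\alpha)}\,n^{-1}\sum_i\zeta_{ni}H_m(\eta_i)+o_p^*(n^{-1/2}\tau_n).$$

**Proof.** By (A.1) and Karamata's theorem,

$$E\Big\|n^{-1}\sum_i\zeta_{ni}H_m(\eta_i)\Big\|^2\le Cn^{-1}\sum_{|k|<n}|r(k)|^m=O(\tau_n^2/n).$$

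Replacing $m$ by $m+1$ in the last sum gains a positive power of $n$. Now apply Lemma A.3 to each coordinate of $\zeta_{ni}$, and use (4.2) and $\tau_n\to\infty$. ∎

**Remark 4.2.** Mukherjee (2000) normalizes by $A_n=\tau_n^{-1}nD_n^{-1}P_n'P_n$, up to a constant factor, for matrices $D_n$ satisfying

$$n\max_iE\|D_n^{-1}\dot h_{ni}(\beta)\|^2=O(1). \tag{4.6}$$

By (2.3), this forces $\|n^{1/2}D_n^{-1}P_n'\|=O_p(1)$. Multiplying (4.2) and Corollary 4.1 by $\tau_n^{-1}nD_n^{-1}P_n'$ therefore gives the representations in Theorems 4.1 and 4.2 of that paper. Under our design conditions, its rate assumptions (4.1) and (4.5) become conclusions, and its condition (M.4) on the Hermite coefficients is not needed. As there, representations of $L$-estimators follow by integrating over a compact set of levels $\alpha$.

The next theorem identifies the slopes in two cases where the leading term in Corollary 4.1 is negligible in their directions.

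**THEOREM 4.2.** *Assume the conditions of Theorem* 4.1(ii). *Suppose that $X_{ni}=X_i$ is stationary and ergodic, and that $g_i:=g_{ni}$ has a finite nonsingular covariance matrix $\Sigma$.*

(i) *Let the $X_i$ be i.i.d. Then*

$$n^{1/2}\{\tilde\beta_n(\alpha)-\tilde\beta\}=\frac{\Sigma^{-1}}{q(\alpha)}\,n^{-1/2}\sum_i(g_i-\bar g_n)\{\alpha-I(\epsilon_i\le F^{-1}(\alpha))\}+o_p^*(1). \tag{4.7}$$

*Moreover, $n^{1/2}q(\alpha)\Sigma^{1/2}\{\tilde\beta_n(\alpha)-\tilde\beta\}$ differs by $o_p^*(1)$ from a process that is independent of the errors. It converges weakly, in the uniform metric on $[a,1-a]$, to a vector of $d$ independent Brownian bridges.*

(ii) *Let* (3.1) *hold, and let $\|\operatorname{Cov}(g_1,g_{1+k})\|=O(k^{-\vartheta})$ with $0<\vartheta<1-m\theta$. Put $\tau_n^*:=n^{-\vartheta/2}\tau_n$. Then*

$$\tilde\beta_n(\alpha)-\tilde\beta=-\frac{J_m(F^{-1}(\alpha))}{m!\,q(\alpha)}\,\Sigma^{-1}n^{-1}\sum_i(g_i-\bar g_n)H_m(\eta_i)+o_p^*(n^{-1/2}\tau_n^*),$$

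*and the leading term is $O_p^*(n^{-1/2}\tau_n^*)$.*

**Proof.** In both cases $C_n\to\Sigma$ almost surely.

(i) Let $g_{[1]},\dots,g_{[n]}$ be the gradients listed in increasing order of the errors. By (M.2), they are i.i.d. and independent of $\{\eta_i\}$. The process

$$n^{1/2}W_n(\alpha)=-C_n^{-1/2}n^{-1/2}\sum_{j\le\lceil n\alpha\rceil}(g_{[j]}-\bar g_n)$$

is a function of them. It is therefore independent of the errors, and it converges to the bridge by Donsker's theorem. The last two assertions now follow from (4.3). The sum in (4.7) equals $nC_n^{1/2}W_n(F_n(F^{-1}(\alpha)))$. Since $F_n(F^{-1}(\alpha))=\alpha+o_p^*(1)$, (4.7) follows from the asymptotic equicontinuity of $n^{1/2}W_n$.

(ii) With $x=F_n^{-1}(\alpha)$,

$$C_n^{1/2}W_n(\alpha)=-n^{-1}\sum_i\{(g_i-Eg_1)-(\bar g_n-Eg_1)\}\{I(\epsilon_i\le x)-F(x)\}.$$

Apply Lemma A.3 with the coordinates of $g_i-Eg_1$ as weights. Here

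$$\sigma_n^2\le Cn^{-1}\sum_{|k|<n}(1+|k|)^{-\vartheta}|r(k)|^{m+1},$$

which is smaller than $\tau_n^{*2}/n$ by a power of $n$. Apply the lemma again with unit weights, and use $\bar g_n-Eg_1=O_p(n^{-\vartheta/2})$. This yields

$$C_n^{1/2}W_n(\alpha)=-\frac{J_m(x)}{m!}\,n^{-1}\sum_i(g_i-\bar g_n)H_m(\eta_i)+o_p^*(n^{-1/2}\tau_n^*).$$

The same variance calculations, with $m$ in place of $m+1$, show that the last average is $O_p(n^{-1/2}\tau_n^*)$. Because $|J_m(x)-J_m(y)|^2\le m!\,|F(x)-F(y)|$, we may replace $x$ by $F^{-1}(\alpha)$. Finally use (4.3) and $\tau_n^*\to\infty$. ∎

**Remark 4.3.** For centered i.i.d. gradients and under (3.1), the rate $n^{1/2}$ is announced in Remark 4.3 of Mukherjee (2000). With the matrices proposed there, however, the left side of (4.6) is of order $\tau_n^2$, so the theorems of that paper do not apply. Theorem 4.2(i) proves this rate, needs neither centering nor (3.1), and gives the limit process.

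We now show that (D.1) cannot be weakened within the class of decreasing correlations. Let $\Phi$ be the standard normal distribution function, and define

$$G_0(y):=1-\Phi(y)\quad(y>0),\qquad G_0(y):=-\Phi(y)\quad(y\le0).$$

Then $G_0(\eta_1)$ is uniform on $(-\frac12,\frac12)$.

**THEOREM 4.3.** *Let $r(k)$ be nonincreasing with limit zero. Let $Y_i=\beta_0+\tilde\beta X_i+G_0(\eta_i)$, where the $X_i$ are i.i.d. symmetric signs independent of $\{\eta_i\}$. Let $\hat\beta_n(\alpha)$ be any exact minimizer over $\mathbb R^2$. The following are equivalent:*

(a) $r(k)\log k\to0$;

(b) *the representation* (4.3) *holds;*

(c) *$n^{1/2}\{\tilde\beta_n(\alpha)-\tilde\beta\}$ converges weakly to a Brownian bridge, in the uniform metric on $[\frac13,\frac23]$.*

**Proof.** The design conditions hold by Example 1, so (a) implies (b). The proof of Theorem 4.2(i) shows that (b) implies (c).

Suppose (a) fails. Then, for some $\gamma>0$, $r(n)\log n\ge\gamma$ along a subsequence, to which we restrict $n$. Fix $K\ge1$ and put $p:=2Kn^{-1/2}$ and $u:=\Phi^{-1}(1-p)$. Then $u^2\sim\log n$. Let

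$$N:=\#\{i;\,0<\epsilon_i\le p\}=\#\{i;\,\eta_i\ge u\}.$$

We first show that $N$ is small with appreciable probability. We condition on a common Gaussian factor, a device used for maxima by Mittal and Ylvisaker (1975). Let $Z$ be the standardized mean of $\eta_1,\dots,\eta_n$, and let $v:=n^{-1}\sum_{0\le k<n}r(k)$. By monotonicity, $v\le n^{-1}\sum_jr(i-j)\le2v$ for each $i$. Hence

$$c_i:=\operatorname{Cov}(\eta_i,Z)\ge(v/2)^{1/2}\ge\{r(n)/2\}^{1/2},$$

and $uc_i\ge\gamma^{1/2}/2$ for large $n$. Given $Z$, the variable $\eta_i$ is normal with mean $c_iZ$ and variance at most one. Thus, on $\{Z<0\}$,

$$P(\eta_i\ge u\mid Z)\le1-\Phi(u+c_i|Z|)\le p\,e^{-uc_i|Z|}.$$

It follows that $E(N\mid Z)\le n^{1/2}/16$ when $Z\le-z_K$, where $z_K:=2\gamma^{-1/2}\log(32K)$. By Markov's inequality, the event $E_1:=\{N\le n^{1/2}/8\}$ has probability at least $\Phi(-z_K)/2$.

Let $F_\pm$ be the empirical distribution functions of the errors in the groups $X_i=\pm1$, and let $n_\pm$ be the group sizes. Define

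$$E_2:=\big\{F_-(0)-F_+(0)>n^{-1/2},\ \ n_+\ge n/4,\ \ F_\pm(0)\in(\tfrac13,\tfrac23)\big\}.$$

We have

$$F_-(0)-F_+(0)=-\tfrac12(n_+^{-1}+n_-^{-1})\sum_iX_i\{I(\epsilon_i\le0)-F_n(0)\},$$

and $F_n(0)\to\frac12$ in probability. The central limit theorem, applied conditionally on $\{\eta_i\}$, gives $P(E_2\mid\{\eta_i\})\to1-\Phi(1)>0.15$ in probability. Since $E_1$ is determined by $\{\eta_i\}$,

$$\liminf P(E_1\cap E_2)\ge0.07\,\Phi(-z_K).$$

On $E_1\cap E_2$ we have $F_+(p)\le F_+(0)+n^{-1/2}/2<F_-(0)$. Take $\alpha$ strictly between $F_+(p)$ and $F_-(0)$, so that $\alpha\in(\frac13,\frac23)$. Every $\alpha$-quantile of $F_+$ exceeds $p$, and every $\alpha$-quantile of $F_-$ is at most zero. The objective function separates over the two groups, so $\tilde\beta_n(\alpha)-\tilde\beta$ is half the difference of two such quantiles. Therefore $n^{1/2}\{\tilde\beta_n(\alpha)-\tilde\beta\}>K$.

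The supremum of a Brownian bridge exceeds $K$ with probability $e^{-2K^2}$. Thus (c) would imply $0.07\,\Phi(-z_K)\le e^{-2K^2}$. This is false for large $K$, because $z_K=O(\log K)$. ∎

**Remark 4.4.** For $s>0$, the sequence $r(k)=\{\log(e+k)\}^{-s}$ is convex and decreasing, so it is a correlation sequence by Pólya's criterion. In the model of Theorem 4.3, the Brownian limit holds exactly when $s>1$. If $G_0$ is replaced by the identity, it holds for every $s>0$, by (D.2).

Theorem 4.3 concerns the uniform representation (4.3). We make no claim of necessity for a single fixed $\alpha$ or for the coarser representation (4.2).

## 5. EXAMPLES

**Example 1.** *A Linear Model.* Let $\tilde h(\tilde u,x)=\tilde u'x$ and $\tilde\Omega=\mathbb R^d$, and assume (h.1). Conditions (h.2) and (h.2\*) hold with $\ell_{ni}=0$, and (4.1) gives (h.3)(a). By (4.1), the vectors in (h.3)(b) have coordinates $z_{ni}'w$ with $\|w\|\le2K$. A finite net in $w$, followed by truncation, gives the covering. Thus (h.1) is the only design condition needed.

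**Example 2.** *A Nonlinear Trend.* Following Mukherjee (2000), take $\tilde h(\tilde u,i)=(\tilde u+i)\log(\tilde u+i)$. Let $\tilde\Omega\subset(-1,\infty)$ be a compact interval with $\tilde\beta$ in its interior. Then

$$g_{ni}-\bar g_n=1+\log\{(\tilde\beta+i)/n\}+O(n^{-1}\log n).$$

Hence $C_n\to1$ and (h.1) holds, although $\max_i|z_{ni}|$ grows like $\log n$. The second derivative of $\tilde h$ is $O(1/i)$ uniformly on $\tilde\Omega$. This gives (h.2), and (h.2\*) with $\Gamma_{ni}=0$. It also shows that $\Delta_n(\tilde u)$ differs from its linear approximation by $O(n^{-1}\log n)$ in $|\cdot|_1$, so (h.3) follows from Example 1.

**Example 3.** *Stationary Regressors.* Let $\{X_i\}$ be stationary and ergodic, and let $\tilde\Omega$ be compact with $\tilde\beta$ in its interior. Suppose that:

- $\tilde h(\cdot,X_1)$ is continuous and has an integrable envelope;
- $\tilde h(\tilde u,X_1)-\tilde h(\tilde\beta,X_1)$ is not almost surely constant when $\tilde u\ne\tilde\beta$;
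- the gradient is Lipschitz on a fixed neighborhood of $\tilde\beta$, with a square integrable constant;
- $\Sigma$ is finite and nonsingular.

The ergodic theorem gives (h.1) and (h.2). By compactness and dominated convergence, the functions $\tilde h(\tilde u,\cdot)$ are covered by finitely many brackets of arbitrarily small $L^1$ size. The ergodic theorem applied to these brackets gives (h.3)(b). It also shows that $|\Delta_n(\tilde u)|_1$ converges uniformly to a continuous function vanishing only at $\tilde\beta$, which gives (h.3)(a). If the gradient is differentiable at $\tilde\beta$, dominated convergence yields (h.2\*) as well.

## REFERENCES

Abramowitz, M. & I.A. Stegun (1964) *Handbook of Mathematical Functions.* Washington: National Bureau of Standards.

Berman, S.M. (1964) Limit theorems for the maximum term in stationary sequences. *Annals of Mathematical Statistics* 35, 502–516.

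Coeurjolly, J.-F. (2008) Bahadur representation of sample quantiles for functional of Gaussian dependent sequences under a minimal assumption. *Statistics and Probability Letters* 78, 2485–2489.

Dehling, H. & M.S. Taqqu (1989) The empirical process of some long-range dependent sequences with an application to *U*-statistics. *Annals of Statistics* 17, 1767–1783.

Gutenbrunner, C. & J. Jurečková (1992) Regression rank scores and regression quantiles. *Annals of Statistics* 20, 305–330.

Ivanov, A.V. & I.N. Savych (2012) On the asymptotic distribution of the Koenker–Bassett estimator for a parameter of the nonlinear model of regression with strongly dependent noise. *Ukrainian Mathematical Journal* 63.

Jurečková, J. (2024) The process induced by slope components of α-regression quantile. In *Recent Advances in Econometrics and Statistics.* Cham: Springer.

Jurečková, J. & J. Picek (2014) Averaged regression quantiles. In *Contemporary Developments in Statistical Theory.* Cham: Springer.

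Jurečková, J. & B. Procházka (1994) Regression quantiles and trimmed least squares estimators in nonlinear regression models. *Journal of Nonparametric Statistics* 3, 201–222.

Koenker, R. & G. Bassett (1978) Regression quantiles. *Econometrica* 46, 33–50.

Koul, H.L. (1996) Asymptotics of *M*-estimators in non-linear regression with long range dependent errors. In P.M. Robinson & M. Rosenblatt (eds.), *Athens Conference on Applied Probability and Time Series*, vol. 2. New York: Springer.

Koul, H.L. & K. Mukherjee (1994) Regression quantiles and related processes under long range dependent errors. *Journal of Multivariate Analysis* 51, 318–337.

Lorek, P. & R. Kulik (2014) Empirical process of residuals for regression models with long memory errors. arXiv:1102.4368.

Mittal, Y. & D. Ylvisaker (1975) Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Processes and Their Applications* 3, 1–18.

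Mukherjee, K. (2000) Linearization of randomly weighted empiricals under long range dependence with applications to nonlinear regression quantiles. *Econometric Theory* 16, 301–323.

Nelson, E. (1973) The free Markoff field. *Journal of Functional Analysis* 12, 211–227.

Oberhofer, W. & H. Haupt (2016) Asymptotic theory for nonlinear quantile regression under weak dependence. *Econometric Theory* 32, 686–713.

O'Donnell, R. (2014) *Analysis of Boolean Functions.* Cambridge: Cambridge University Press.

Pollard, D. (1991) Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Savich, I.M. (2011) Consistency of quantile estimators in regression models with long-range dependent noise. *Theory of Probability and Mathematical Statistics* 82, 129–138.

Stute, W. (1982) The oscillation behavior of empirical processes. *Annals of Probability* 10, 86–107.

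Taqqu, M.S. (1977) Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 40, 203–238.

Wu, W.B. (2005) On the Bahadur representation of sample quantiles for dependent sequences. *Annals of Statistics* 33, 1934–1963.

Wu, W.B. (2006) Oscillations of empirical distribution functions under dependence. arXiv:math/0612692.

Wu, W.B. (2007) *M*-estimation of linear models with dependent errors. *Annals of Statistics* 35, 495–521.

## APPENDIX: LOCAL LINEARIZATION OF WEIGHTED EMPIRICALS

Oscillations of empirical processes on short intervals were studied by Stute (1982) for independent data and by Wu (2006) for causal processes with conditional densities. We have no such densities, and the second moment chaining of Dehling and Taqqu (1989) is too coarse at the scale $n^{-1/2}$.

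Instead we cut the Hermite expansion at a degree that may grow with the sample size. The low degrees are bounded for all intervals at once, by the Gaussian form of the level-$k$ inequality (O'Donnell, 2014, Sect. 9.5). The high degrees obey a moment bound of the kind introduced by Taqqu (1977) for nearly uncorrelated Gaussian variables.

Conditions (M.1)–(M.3) are in force throughout. The design is held fixed, and we drop the index $n$ from $\zeta_{ni}$ and $\ell_{ni}$. Write $U_i:=F(\epsilon_i)$, $\bar H_k:=H_k/\sqrt{k!}$, and $\|\phi\|_s:=\{E|\phi(\eta_1)|^s\}^{1/s}$. Recall that

$$E\bar H_k(\eta_i)\bar H_l(\eta_j)=r(i-j)^kI(k=l). \tag{A.1}$$

For $0\le\lambda\le1$, the operator $M_\lambda\phi(y):=E\phi(\lambda^{1/2}y+(1-\lambda)^{1/2}\eta_1)$ multiplies $\bar H_k$ by $\lambda^{k/2}$. Nelson's (1973) inequality and its standard consequence state that, for $s\ge2$,

$$\|M_\lambda\phi\|_s\le\|\phi\|_{1+(s-1)\lambda},\qquad\|\bar H_k\|_s\le(s-1)^{k/2}. \tag{A.2}$$

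We also use Cramér's bound $|\bar H_k(y)|\le1.09\,e^{y^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).

**LEMMA A.1.** *Let $v_n:=n^{-1}\sum_{|k|<n}|r(k)|$. Then $v_n\to0$, and under* (D.1) *$v_n\log n\to0$. Moreover:*

(i) *For square integrable $\phi_i$, $\operatorname{Var}\{n^{-1}\sum_i\phi_i(\eta_i)\}\le v_n\,n^{-1}\sum_i\operatorname{Var}\phi_i(\eta_1)$.*

(ii) *For constants $w_{ni}$ with $n^{-1}\sum_iw_{ni}^2=O(1)$,*

$$\sup_x\Big|n^{-1}\sum_iw_{ni}\{I(\epsilon_i\le x)-F(x)\}\Big|=o_p(1).$$

**Proof.** For the first claims, split the sum at $|k|=n^{1/2}$. By (A.1), the correlation of $\phi_i(\eta_i)$ and $\phi_j(\eta_j)$ is at most $|r(i-j)|$ in absolute value, which gives (i). For (ii) we may take the weights nonnegative. Apply (i) on a finite grid of quantiles of $F$, and use monotonicity between grid points. ∎

**THEOREM A.1.** *Assume* (D.1) *or* (D.2), *and fix $a\in(0,\frac12)$ and $\kappa\in(0,1)$. There is a sequence $\omega_N\to0$ such that, for every set $S$ of $N$ positive integers and all constants $|w_i|\le1$,*

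$$E\sup_B\frac{\big|\sum_{i\in S}w_i\{I(U_i\in B)-|B|\}\big|}{N(|B|+N^{-\kappa})}\le\omega_N.$$

*The supremum is over all intervals $B\subset[a,1-a]$, and $|B|$ denotes length.*

**Proof.** The ratio never exceeds $N^\kappa$, so we may take $N$ large. All bounds below are uniform in $S$ and the weights. Choose $c>0$ with $1-2c>\kappa$, and an even integer $\nu>2/c$. Put

$$p:=1/\lceil N^{1-2c}\rceil,\qquad D:=\lceil N^c\rceil,\qquad\bar r:=\sup_{k\ge D}|r(k)|+(\log N)^{-2},$$

$$\lambda:=\nu\bar r,\qquad K:=\left\lceil\frac{2\nu\log N}{\log\{1/(\nu\lambda)\}}\right\rceil.$$

Since $\bar r\to0$, we have

$$K=o(\log N),\qquad(\nu\lambda)^{K/2}\le N^{-\nu}. \tag{A.3}$$

Divide $[0,1]$ into cells of length $p$, and let $B_j$ be the cells that meet $[a,1-a]$. Put $A_j:=\{y;\,F(G(y))\in B_j\}$, a set of Gaussian measure $p$. Write

$$I_{A_j}-p=\phi_j+\psi_j,\qquad\phi_j=\sum_{k=1}^Kc_{jk}\bar H_k,$$

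where $\psi_j$ contains the Hermite terms of degree greater than $K$.

*Step 1: Low degrees.* Let $k\le K$ and $s:=2k^{-1}\log N\ge2$. By Hölder's inequality, (A.2), and $1/p\le N$,

$$|c_{jk}|\le p^{1-1/s}s^{k/2}\le p\,(2ek^{-1}\log N)^{k/2}. \tag{A.4}$$

Define $\Lambda_N:=\sum_{k\le K}(4e\nu k^{-1}\log N)^{k/2}$. Its terms increase with $k$ on this range, and $K=o(\log N)$. Hence $\Lambda_N=N^{o(1)}$.

At most $2DN$ ordered pairs in $S$ are less than $D$ apart. By (A.1), therefore,

$$E\Big\{N^{-1}\sum_{i\in S}w_i\bar H_k(\eta_i)\Big\}^2\le2D/N+\bar r^{\,k}.$$

It follows that

$$E\max_j\frac{|\sum_{i\in S}w_i\phi_j(\eta_i)|}{Np}\le(2D/N)^{1/2}\Lambda_N+\sum_{k\le K}\bar r^{\,k/2}\max_j\frac{|c_{jk}|}p. \tag{A.5}$$

The first term tends to zero. Under (D.1), $\bar r\log N\to0$, and by (A.4) the second term is at most $\sum_{k\ge1}(2e\bar r\log N)^{k/2}\to0$.

Under (D.2), $F\circ G$ is $\Phi$ or $1-\Phi$, so all the $A_j$ lie in one bounded interval. Cramér's bound then gives $|c_{jk}|\le Cp$, and the second term again tends to zero.

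*Step 2: High degrees.* Fix $j$ and write $\psi=\psi_j$. By (A.2) and (A.4), $\|\phi_j\|_{2\nu}\le p\Lambda_N$. Hence

$$\|\psi\|_s\le3p^{1/s},\qquad2\le s\le2\nu. \tag{A.6}$$

List $S$ in increasing order and deal its elements cyclically into $D$ classes. Each class has at most $2N/D$ elements, any two of which are at least $D$ apart.

Take distinct $i_1,\dots,i_b$ in one class, with $b\le\nu$. Subtracting $1-\lambda$ times the identity from the correlation matrix of $(\eta_{i_l})$ leaves a diagonally dominant, hence nonnegative definite, matrix. Thus $(\eta_{i_l})$ has the law of $(\lambda^{1/2}\xi_l+(1-\lambda)^{1/2}\xi_l^*)$, where $\xi$ is Gaussian with standard marginals and $\xi^*$ is an independent vector of i.i.d. standard normal variables. Conditioning on $\xi$ and applying Hölder's inequality gives, for positive integers $k_l$ with sum $\nu$,

$$\Big|E\prod_{l}\psi(\eta_{i_l})^{k_l}\Big|\le\prod_l\|M_\lambda(\psi^{k_l})\|_\nu.$$

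For a factor with $k_l=1$, write $M_\lambda=M_{1/(\nu-1)}M_{(\nu-1)\lambda}$. By (A.2) and (A.3),

$$\|M_\lambda\psi\|_\nu\le\|M_{(\nu-1)\lambda}\psi\|_2\le(\nu\lambda)^{K/2}\le N^{-\nu}.$$

For a factor with $k_l\ge2$, (A.2) and (A.6) give

$$\|M_\lambda(\psi^{k_l})\|_\nu\le\|\psi^{k_l}\|_{1+(\nu-1)\lambda}\le3^\nu p^{1/(1+\nu\lambda)}\le3^\nu pN^{\nu\lambda}=pN^{o(1)}.$$

Now expand the $\nu$th moment of $\sum w_i\psi(\eta_i)$ over one class. There are at most $N^\nu$ terms in which some index occurs exactly once, and together they contribute $O(1)$. Every other term has $b\le\nu/2$ distinct indices, and there are at most $C(N/D)^b$ terms for each $b$. Since $Np/D$ is of order $N^c$, the moment is at most $N^{o(1)}(Np/D)^{\nu/2}$.

Minkowski's inequality over the $D$ classes now gives

$$\Big\{E\Big|\frac1{Np}\sum_{i\in S}w_i\psi(\eta_i)\Big|^\nu\Big\}^{1/\nu}\le N^{o(1)}\Big(\frac D{Np}\Big)^{1/2}=N^{-c/2+o(1)}.$$

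There are at most $N$ cells. The expected maximum over $j$ is therefore at most $N^{1/\nu-c/2+o(1)}$, which tends to zero.

*Step 3: From cells to intervals.* Put

$$\Xi(w):=\max_j(Np)^{-1}\Big|\sum_{i\in S}w_i\{I(U_i\in B_j)-p\}\Big|.$$

Steps 1 and 2 show that $E\,\Xi(w)\to0$ uniformly in the weights. An interval $B$ consists of at most $|B|/p$ full cells and parts of at most two others. The numerator in the theorem is thus at most $N|B|\,\Xi(w)+2Np\{2+\Xi(1)\}$. Since $p=o(N^{-\kappa})$, the result follows. ∎

**THEOREM A.2.** *Under the conditions of Theorem* 4.1(i), *for every compact interval $J\subset\mathcal F$ and every sequence $\delta_n\to0$,*

$$\sup_{x\in J,\ \|t\|\le\delta_n}\frac{\|V_n(x,t)-f(x)t\|+\|Q_n(x,t)\|}{\|t\|+n^{-1/2}}=o_p(1).$$

**Proof.** Put $b_i:=\|\zeta_i\|+\delta_n\ell_i\ge1$. By (4.5), $\|\dot\mu_i(t)\|\le b_i$ and $|\mu_i(t)|\le b_i\|t\|$. By (h.1) and (h.2), $n^{-1}\sum_ib_i^2=O(1)$ and $b^*:=\max_ib_i=o(n^{1/2})$.

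Fix $K\ge1$ and $\gamma\in(0,1)$, and let

$$\mathcal E:=\{i;\ \|\zeta_i\|>K\text{ or }\delta_n\ell_i>\gamma\}.$$

The same two conditions give $\limsup_nn^{-1}\sum_{i\in\mathcal E}b_i^2\le\chi(K)$, where $\chi(K)$ does not depend on $\gamma$ and tends to zero as $K\to\infty$.

*Step 1: The part of $V_n$ indexed by $\mathcal E$.* Apply Theorem A.1 with unit weights and $\kappa=\frac34$. For any set $S$ of $N$ indices, it gives

$$\#\{i\in S;\,|\epsilon_i-x|\le y\}\le\xi_S\,(Ny+N^{1/4})\quad\text{for all }x\in J,\ y\ge0, \tag{A.7}$$

where $\xi_S$ is a random variable with $E\xi_S\le C$. Indeed, the theorem applies for $y$ up to a fixed $y_0>0$, and for larger $y$ the count is at most $N\le Ny/y_0$.

Let $n_j$ be the size of $\mathcal E_j:=\{i\in\mathcal E;\,2^j\le b_i<2^{j+1}\}$, $j\ge0$. Then $n_j\le Cn4^{-j}$, and $n_j=0$ if $2^j>b^*$. Apply (A.7) to $\mathcal E_j$ with $y=2^{j+1}\|t\|$. The part $V_n^{\mathcal E}$ of $V_n$ indexed by $\mathcal E$ then satisfies

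$$\begin{aligned}E\sup_{x,t}\frac{\|V_n^{\mathcal E}(x,t)\|}{\|t\|+n^{-1/2}}&\le\frac Cn\sum_j4^jn_j+\frac C{n^{1/2}}\sum_j2^jn_j^{1/4}\\&\le\frac Cn\sum_{i\in\mathcal E}b_i^2+C\Big(\frac{b^*}{n^{1/2}}\Big)^{1/2}\le C\chi(K)+o(1).\end{aligned}$$

*Step 2: The rest of $V_n$.* Split the remaining indices into groups $\mathcal G_j$, whose number depends only on $K$, $\gamma$, and $d$. Do this so that $\|\zeta_i-c_j\|\le\gamma$ on $\mathcal G_j$, for vectors $c_j$ with $\|c_j\|\le K$. For $i\in\mathcal G_j$, (4.5) gives

$$\|\dot\mu_i(t)-c_j\|\le2\gamma,\qquad|\mu_i(t)-c_j't|\le2\gamma\|t\|.$$

Let $\pi_j:=\#\mathcal G_j/n$. Apply Theorem A.1 with $S=\{1,\dots,n\}$, $w_i=I(i\in\mathcal G_j)$, and $\kappa=\frac12$. By the uniform continuity of $f$ near $J$,

$$N_j(x,y):=n^{-1}\sum_{i\in\mathcal G_j}\{I(\epsilon_i\le x+y)-I(\epsilon_i\le x)\}=\pi_jf(x)y+o_p(1)(|y|+n^{-1/2}),$$

uniformly in $x\in J$ and $|y|\le3K\delta_n$.

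By monotonicity, $n^{-1}\sum_{\mathcal G_j}\{I(\epsilon_i\le x+\mu_i(t))-I(\epsilon_i\le x)\}$ lies between the two values $N_j(x,c_j't\pm2\gamma\|t\|)$. The corresponding sum of absolute values is at most $N_j(x,3K\|t\|)-N_j(x,-3K\|t\|)$. Hence $\mathcal G_j$ contributes $\pi_jf(x)c_jc_j't$ to $V_n$, up to an error of norm at most

$$C\pi_jK\gamma\|t\|+o_p(1)(\|t\|+n^{-1/2}).$$

Finally, $\sum_j\pi_jc_jc_j'$ is within $2K\gamma+\chi(K)+o(1)$ of the identity. Letting $n\to\infty$, then $\gamma\to0$, then $K\to\infty$ proves the assertion for $V_n$.

*Step 3: $Q_n$.* Under (h.2\*), the nonzero coordinates of $Q_n(x,t)$ equal $n^{-1}\sum_i\Gamma_{ni}\tilde t\,\{I(\epsilon_i\le x)-F(x)\}+o(\|t\|)$ uniformly, and Lemma A.1(ii) applies.

Under (D.1), let $s_l:=2^ln^{-1/2}$, with $l$ running from zero up to the first value for which $s_l\ge\delta_n$. There are $O(\log n)$ such values. For any $t$, the least $l$ with $\|t\|\le s_l$ satisfies $s_l\le2(\|t\|+n^{-1/2})$. It is therefore enough to show that

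$$\max_l\ \sup_{x\in J,\ \|t\|\le s_l}\|Q_n(x,t)\|/s_l=o_p(1). \tag{A.8}$$

In each ball take a $\gamma s_l$-net, of size depending only on $\gamma$ and $d$. Take also a fixed grid $\{x_j\}$ in $J$ whose $F$-increments are at most $\gamma^2$. By (h.2), moving $t$ to the net changes $Q_n$ by at most $C\gamma s_l$. By the Cauchy–Schwarz inequality, moving $x\in[x_j,x_{j+1}]$ to $x_j$ changes it by at most

$$Cs_l\big[\{F_n(x_{j+1})-F_n(x_j)\}^{1/2}+\gamma^2\big].$$

This is at most $C\gamma s_l$ for all $j$ and $l$, with probability tending to one.

At each pair of grid and net points, Lemma A.1(i) gives $E\|Q_n\|^2\le Cv_ns_l^2$. The maximum of $\|Q_n\|^2/s_l^2$ over all these pairs and all $l$ thus has expectation $O(v_n\log n)=o(1)$. As $\gamma$ is arbitrary, (A.8) follows. ∎

**LEMMA A.2.** *Under* (h.1), (h.2), *and* (h.3), *every NLRQ satisfies $P_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}=o_p^*(1)$.*

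**Proof.** For $y\in\mathbb R^n$ and $\alpha\in[a,1-a]$, put

$$\Psi_n(y,\alpha):=n^{-1}\sum_i\int_0^{y_i}\{I(\epsilon_i\le F^{-1}(\alpha)+s)-\alpha\}\,ds.$$

This function is convex in $y$, vanishes at $y=0$, and is 1-Lipschitz for $|\cdot|_1$. Replacing $\alpha$ by $\alpha'$ changes it by at most $2|F^{-1}(\alpha)-F^{-1}(\alpha')|+|y|_1|\alpha-\alpha'|$.

Call $y$ a fitted vector if $y_i=h_{ni}(u)-h_{ni}(\beta(\alpha))$ for some $u\in\Omega$. In that case

$$\Psi_n(y,\alpha)=\mathcal L_n(u,\alpha)-\mathcal L_n(\beta(\alpha),\alpha).$$

Also $y=\bar y\mathbf 1+\Delta_n(\tilde u)$, where $\bar y$ is the average of the coordinates, so $|\bar y|\le|y|_1$ and $|\Delta_n(\tilde u)|_1\le2|y|_1$.

Fix $\delta\in(0,1)$. Let $\mathcal Y_n$ consist of the vectors $\delta y/|y|_1$, where $y$ is fitted and $|y|_1\ge\delta$. Each of them has the form

$$s\mathbf 1+s'\Delta_n(\tilde u)/(1+|\Delta_n(\tilde u)|_1),\qquad|s|\le1,\quad0\le s'\le3.$$

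By (h.3)(b), $\mathcal Y_n$ has arbitrarily fine nets whose sizes and coordinates are bounded in $n$. At a net point, $\operatorname{Var}\Psi_n=O(v_n)$ by Lemma A.1(i). Together with the continuity bounds above, this gives

$$\sup_{y\in\mathcal Y_n,\ \alpha\in[a,1-a]}|\Psi_n(y,\alpha)-E\Psi_n(y,\alpha)|=o_p(1).$$

By (M.3), there is a $c>0$ such that $|F(F^{-1}(\alpha)+s)-\alpha|\ge c\min(|s|,1)$ for all $s$ and all $\alpha\in[a,1-a]$. Jensen's inequality then gives, on $\mathcal Y_n$,

$$E\Psi_n(y,\alpha)\ge c\,n^{-1}\sum_i\int_0^{|y_i|}\min(s,1)\,ds\ge c\delta^2/2.$$

By convexity, with probability tending to one, $\Psi_n(y,\alpha)\ge c\delta^2/4$ for all $\alpha\in[a,1-a]$ and all fitted $y$ with $|y|_1\ge\delta$.

The fitted vector of an NLRQ has $\Psi_n\le\iota_n/n$, so it satisfies $|y|_1=o_p^*(1)$. Write $t=P_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}$. Condition (h.3)(a) gives $\tilde t=o_p^*(1)$. By (4.5), $\bar y=t_0+O(\|\tilde t\|^2)$, and so $t_0=o_p^*(1)$ too. ∎

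The last lemma is a weighted form of the reduction principle of Dehling and Taqqu (1989), proved by their dyadic method. It needs no smoothness of $J_m$, and its weights may be random.

**LEMMA A.3.** *Let $w_1,\dots,w_n$ be square integrable and independent of $\{\eta_i\}$. Put*

$$\sigma_n^2:=n^{-2}\sum_{i,j}|Ew_iw_j|\,|r(i-j)|^{m+1}.$$

*Then*

$$\sup_x\Big|n^{-1}\sum_iw_i\{I(\epsilon_i\le x)-F(x)-J_m(x)H_m(\eta_i)/m!\}\Big|=O_p(\sigma_n\log n).$$

**Proof.** For an interval $B\subset[0,1]$, let $\psi_B$ be the part of degree greater than $m$ in the Hermite expansion of $I\{F(G(\cdot))\in B\}$. Put $R(B):=n^{-1}\sum_iw_i\psi_B(\eta_i)$. The function $R$ is additive, and the quantity to be bounded is $\sup_x|R((0,F(x)])|$.

By (A.1), $ER(B)^2\le|B|\sigma_n^2$. The maximum of $|R(B)|$ over the dyadic intervals of any one length therefore has expectation at most $\sigma_n$.

Use dyadic lengths down to $p=2^{-l}$, where $l=O(\log n)$ is so large that $p\le1/n$ and $n^2p^{(1-r^*)/(1+r^*)}\to0$. Every interval $(0,u]$ is a union of at most one dyadic interval of each length and a subinterval $B$ of a finest cell. The dyadic intervals contribute $O_p(\sigma_n\log n)$.

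If $A$ has Gaussian measure $p$ and $i\ne j$, then (A.1) and (A.2) give

$$P(\eta_i\in A,\ \eta_j\in A)\le\|M_{r^*}I_A\|_2^2\le p^{2/(1+r^*)}.$$

Hence, with probability tending to one, no finest cell contains two of the $U_i$. On that event,

$$|R(B)|\le n^{-1}\max_i|w_i|+p\,n^{-1}\sum_i|w_i|+p^{1/2}n^{-1}\sum_i|w_i\bar H_m(\eta_i)|.$$

Each term is $O_p(\sigma_n)$, because $\sigma_n^2\ge n^{-2}\sum_iEw_i^2$ and $p\le1/n$. ∎
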